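# The Price of Never Dropping a Variable: Exact Asymptotics for Least Angle Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Least angle regression (LAR) differs from the Lasso only in that it never drops a variable. The high dimensional behavior of the Lasso is known exactly, but that theory rests on convexity and does not apply to LAR. We derive the exact limit of the entire LAR path for Gaussian designs in which the numbers of observations, predictors and non-zero coefficients grow proportionally. The limit is an integrated Brownian motion, run on a self-consistent clock and stopped at two barriers. It gives the false positives and prediction error along the path, and a criterion for exact recovery. We prove that LAR recovers a sparse signal whenever $L_1$ minimization could do so with twice as many noise variables, and that the factor two cannot be reduced. We also show that LAR does not share the Donoho–Tanner phase transition: at every aspect ratio there are signals that $L_1$ minimization recovers and LAR does not. Finally, the rule that $k$ steps of LAR use $k$ degrees of freedom is shown to overstate the truth by a constant factor.

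*Some key words:* Least Angle Regression; Lasso; Phase Transition; Variable Selection; Degrees of Freedom.

## 1 Introduction

Consider the linear regression model

$$\mathbf Y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n), \tag{1}$$

where the number of predictors, $p$, exceeds $n$ and only $S$ coefficients are non-zero. Many procedures for fitting (1) trace a path along which the covariances $c_j=\mathbf x_j^T(\mathbf Y-X\hat\beta)$ are kept between $\pm\lambda$. They are of two kinds. Those of the first kind, such as the Lasso (Tibshirani, 1996) and the Dantzig selector (Candes and Tao, 2007), solve a convex problem for each $\lambda$ and may remove variables. Those of the second kind include a variable when its covariance first reaches the boundary and then keep it. The basic example is least angle regression, or LAR (Efron *et al.*, 2004), which finishes in at most $n$ steps.

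The VISA method of Radchenko and James (2008) has one implementation of each kind, and its analysis shows what is missing for the second. Its error bound involves the number of false positives, which is left undetermined. Its comparison with LAR treats two signal variables of very different sizes. Behind both results lies the same question. How many mistakes does a path make when inclusion is permanent, and what do they cost?

For the Lasso with Gaussian predictors the corresponding questions have exact answers. These include the phase transition for noiseless recovery (Donoho and Tanner, 2009; Amelunxen *et al.*, 2014), the risk (Bayati and Montanari, 2012) and the false discoveries (Su *et al.*, 2017). Much less is known for LAR. Donoho and Tsaig (2008) prove recovery under mutual incoherence and study its phase transition by simulation. Su (2018) shows that LAR and the Lasso agree on an initial stretch of the path. Gregory and Nordman (2026) develop inference for $p<n$ under a condition resembling irrepresentability. We know of no exact description once the two paths have separated.

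We make four contributions. First, we find the limit of the whole LAR path, with or without noise, and with any amount of the shrinkage subsequently removed. Second, we turn this limit into a criterion for exact recovery. Third, we show that permanent inclusion costs at most a doubling of the noise variables, whatever the distribution of the coefficients. In particular, LAR needs $(2+o(1))S\log(p/S)$ observations when $S/p$ is small. Fourth, we compute the phase transition for coefficients of widely varying sizes. It is strictly worse than that of the Lasso at every aspect ratio, and it shows that the factor two is the best possible.

Several of our tools have precedents. Accumulating least squares residuals in the time $1/\lambda$ is the idea behind inverse scale space methods (Osher *et al.*, 2016), and Moeller and Zhang (2016) study a greedy version. Revealing a Gaussian matrix one direction at a time is the conditioning technique of Bolthausen (2014). Fletcher and Rangan (2012) use Brownian motion to bound the noise covariances in orthogonal matching pursuit, in a regime where no mistakes occur. Here a positive fraction of the steps are mistakes, and each one alters the rest of the path.

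Section 2 introduces the limiting equations and states the convergence results. Section 3 compares LAR with the Lasso, and Section 4 is a discussion. All proofs are in the appendices.

## 2 Methodology

In Section 2.1 we rewrite LAR as a first passage rule. Section 2.2 gives its one-variable limit, and Section 2.3 contains the results connecting the two.

### 2.1 LAR as a First Passage Rule

Let $t=1/\lambda$. Write $\mathcal A(t)$ for the set of included variables and $\mathbf e(t)$ for the residual from the least squares fit of $\mathbf Y$ on them. Define

$$\mathbf v(t)=\int_0^t\mathbf e(s)\,ds. \tag{2}$$

LAR consists of the following steps.

1. Start with $t=0$ and $\mathcal A=\emptyset$.
2. Increase $t$ until $|\mathbf x_j^T\mathbf v(t)|=1$ for some $j\notin\mathcal A$.
3. Add $j$ to $\mathcal A$ and recompute $\mathbf e$. Ties are taken one at a time, in index order.
4. Repeat steps 2 and 3 until $\mathbf e=0$.

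To see that this is LAR, note that $\mathbf x_j^T\mathbf v$ stays at $\pm1$ once $j$ is included, and that $\mathbf v(t)-t\mathbf e(t)$ lies in the span of $X_{\mathcal A}$. Hence $\mathbf v(t)/t=\mathbf e(t)+\lambda X_{\mathcal A}(X_{\mathcal A}^TX_{\mathcal A})^{-1}\mathbf s_{\mathcal A}$, where $\mathbf s_{\mathcal A}$ contains the signs at entry. This is the LAR residual at level $\lambda$. The path ends at the least squares coefficients for the final set $\mathcal A$. We say that LAR *recovers* $\beta$ if these equal $\beta$.

Following Radchenko and James (2008), we use a second parameter $s\in[0,\lambda]$ for shrinkage. Let $\beta_\lambda(s)$ be the vector supported on $\mathcal A(1/\lambda)$ whose covariances on that set equal $(\lambda-s)\mathbf s_{\mathcal A}$. Then $s=0$ gives LAR and $s=\lambda$ gives its least squares refit. Unlike VISA, we add no variables as $s$ increases.

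### 2.2 The Limiting Equations

The following assumption is in force throughout.

**Assumption 1** *The entries of $X$ are independent $N(0,1/n)$ and independent of $\varepsilon$. The noise level $\sigma\ge0$ is fixed and $n/p\to\delta\in(0,1)$. The $\beta_j$ are non-random and uniformly bounded, their empirical distribution converges to that of a random variable $b$, and $S/p\to\nu=P(b\ne0)\in(0,1)$.*

Let $W$ be a standard Brownian motion independent of $b$. Given a positive non-decreasing function $u$ and a function $\theta$, define

$$V_t=\theta(t)b+W(u(t)),\qquad F(t)=\int_0^t\frac{V_s}{u(s)}\,ds,\qquad T=\inf\{t:|F(t)|=1\}, \tag{3}$$

and put $I_t=1\{T>t\}$. The process $F$ represents $\mathbf x_j^T\mathbf v$ for a typical variable, and $T$ is its entry time. The functions $u$ and $\theta$ are determined by

$$\delta\sigma^2\theta(t)+E[bV_tI_t]=\delta, \tag{4}$$

$$\delta\sigma^2\theta(t)^2+E[V_t^2I_t]=2\delta\theta(t)+(1-\delta)u(t). \tag{5}$$

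We also write

$$\kappa(t)=\frac{P(T\le t)}{\delta},\quad a(t)=\int_0^t\frac{\theta(s)}{u(s)}ds,\quad Z(t)=\int_0^t\frac{W(u(s))}{u(s)}ds,\quad q(t)=\int_0^t\frac{2s}{u(s)}ds. \tag{6}$$

Thus $F=ab+Z$, and $Z(t)$ is normal with variance $q(t)$.

**Definition 1** *A solution on $[0,t_1]$ is a pair of continuous functions $(u,\theta)$, with $u$ positive and non-decreasing, such that (4) and (5) hold on $[0,t_1]$ and $\kappa(t_1)<1$.*

We show in Appendix C that every solution satisfies

$$\delta q(t)=\delta\sigma^2a(t)^2+E\big[Z(t)-F(t\wedge T)\big]^2. \tag{7}$$

If the stopped value $F(t\wedge T)$ is replaced by $F(t)$ truncated to $[-1,1]$, then (7) becomes the state evolution equation of Bayati and Montanari (2012). The Lasso asks where a covariance is now, whereas LAR asks whether it has ever reached the boundary.

### 2.3 Theoretical Results

#### 2.3.1 The Limit of the Path

**Theorem 1** *There exist $t^*\in(0,\infty]$ and a pair $(u,\theta)$ on $[0,t^*)$ that is the unique solution on $[0,t_1]$ for every $t_1<t^*$. The function $\kappa$ is strictly increasing. If $t^*<\infty$, then $\kappa(t)\to1$ or $u(t)\to\infty$ as $t\uparrow t^*$.*

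*For $0<t<t^*$ and $\lambda=1/t$, the following limits hold in probability.*

1. *$|\mathcal A(t)|/n\to\kappa(t)$, and the number of false positives divided by $p$ tends to $P(b=0,\,T\le t)$.*
2. *The empirical distribution of $(\beta_j,\ \mathbf x_j^T\mathbf v(t),\ 1\{j\notin\mathcal A(t)\})$ tends to the law of $(b,\ F(t\wedge T),\ I_t)$.*
3. *$\|\mathbf e(t)\|^2/n\to1/u(t)$ and $\|\mathbf v(t)\|^2/n\to q(t)$.*
4. *With $\gamma=1-s/\lambda$ and all functions evaluated at $t$,*

$$\frac1n\|X(\beta_\lambda(s)-\beta)\|^2\to\sigma^2+\frac1u+\gamma^2\Big(\frac q{t^2}-\frac1u\Big)-2\sigma^2\Big(\gamma\frac at+(1-\gamma)\frac\theta u\Big).$$

The last expression is quadratic in $\gamma$, so it gives the best amount of shrinkage for each $\lambda$ in closed form.

Theorem 1 also determines the degrees of freedom, $\mathrm{df}=\sigma^{-2}\sum_i\mathrm{cov}(\hat Y_i,Y_i\mid X)$. Efron *et al.* (2004) show that the $k$-step LAR fit has $\mathrm{df}=k$ under their positive cone condition, and they propose this value as a general approximation. For the Lasso at a fixed $\lambda$, the expected model size is exactly df (Zou *et al.*, 2007).

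**Corollary 1** *Let $\sigma>0$ and $k/n\to\kappa(t)$, where $0<t<t^*$. Then for the $k$-step LAR fit, in probability,*

$$\mathrm{df}/n\to1-a(t)/t<\kappa(t).$$

#### 2.3.2 Exact Recovery

Define

$$\kappa^*=\lim_{t\uparrow t^*}\kappa(t),\qquad \Lambda=\lim_{t\uparrow t^*}P(b\ne0\ \text{ or }\ T\le t).$$

The quantity $\Lambda$ counts the signal variables together with the noise variables that LAR includes.

**Theorem 2** *The total number of LAR steps is $(\kappa^*+o_p(1))n$. Moreover, when $\sigma=0$ the following hold.*

1. *If $\Lambda<\delta$, then $\kappa^*=\Lambda/\delta$ and LAR recovers $\beta$ with probability tending to one.*
2. *If $\Lambda>\delta$, then $\kappa^*=1$ and LAR recovers $\beta$ with probability tending to zero.*

The first assertion shows that Theorem 1 describes all but $o_p(n)$ steps of the path.

## 3 Comparison Between LAR and the Lasso

In this section $\sigma=0$. Let $N$ be standard normal and define

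$$\delta_c(\nu)=\min_{\alpha\ge0}\big\{\nu(1+\alpha^2)+c(1-\nu)E(|N|-\alpha)_+^2\big\}. \tag{8}$$

The Lasso and Dantzig selector paths both end at the interpolant of smallest $L_1$ norm. It equals $\beta$ with probability tending to one if $\delta>\delta_1(\nu)$, and to zero if $\delta<\delta_1(\nu)$ (Amelunxen *et al.*, 2014). This is the Donoho–Tanner transition. By the same formula, $p\,\delta_c(\nu)$ is the sample size that $L_1$ minimization needs when there are $S$ signal variables and $c(p-S)$ noise variables.

### 3.1 Bounds for All Coefficient Distributions

**Theorem 3** *Let $\sigma=0$.*

1. *If $\delta>\delta_2(\nu)$, then, with probability tending to one, LAR recovers $\beta$ in at most $(\delta_2(\nu)+o(1))p$ steps.*
2. *If $\delta<\delta_-(\nu)=\min_{\alpha\ge0}\{\nu E(|N|-\alpha)^2+(1-\nu)E(|N|-\alpha)_+^2\}$, then LAR recovers $\beta$ with probability tending to zero.*

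*As $\nu\to0$, each of $\delta_-$, $\delta_1$ and $\delta_2$ equals $(2+o(1))\,\nu\log(1/\nu)$.*

For sparse signals, then, LAR needs the same sample size as $L_1$ minimization to first order. We now show that the two transitions are nevertheless different.

### 3.2 Coefficients of Widely Varying Sizes

Let $\tau$ be the exit time of $W$ from $(-1,1)$, and put

$$\rho(x)=P(\tau>x),\qquad h(x)=E[1+W(x)^2;\ \tau>x].$$

Let $w$ solve the linear equation

$$w'(x)=-\frac{w(x)\rho(x)-(1-\delta)}{h(x)},\qquad w(0)=1. \tag{9}$$

Since $\rho(x)\to0$, the function $w$ decreases until the first point $x^\circ$ at which $w\rho=1-\delta$. Define $\nu_\infty(\delta)=1-w(x^\circ)$.

**Theorem 4** *Let $\sigma=0$, and suppose that, given $b\neq0$, $b$ is the $L$th power of a uniform variable on $(0,1)$.*

1. *If $\nu<\nu_\infty(\delta)$, then for every sufficiently large fixed $L$, LAR recovers $\beta$ with probability tending to one. If $\nu>\nu_\infty(\delta)$, then for every sufficiently large fixed $L$ this probability tends to zero.*
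2. *For every $\delta\in(0,1)$ we have $\delta>\delta_1(\nu_\infty(\delta))$.*
3. *For every $c\in[1,2)$ we have $\delta>\delta_c(\nu_\infty(\delta))$ for all sufficiently small $\delta$.*

Take $\nu$ slightly above $\nu_\infty(\delta)$. Part 2 then gives, at every aspect ratio, signals that $L_1$ minimization recovers and LAR does not. Part 3 shows that Theorem 3 becomes false if $\delta_2$ is replaced by $\delta_c$ with $c<2$. Table 1 illustrates the size of the gap.

| Method and signal | Recovery for $S/p$ below |
|---|---|
| LAR, guarantee for every coefficient distribution | 0.138 |
| LAR, exact transition as $L\to\infty$ | 0.156 |
| $L_1$ minimization, exact transition | 0.193 |

Table 1: *Approximate numerical values from (8) and (9) when $n=p/2$. They are not used in the proofs.*

## 4 Discussion

LAR and the Lasso are often treated as interchangeable. For Gaussian designs they do need the same sample size to first order when the signal is sparse. However, they have different limits, different degrees of freedom and different phase transitions. In the limiting equations the difference is the replacement of a truncation by a stopping time. The factor two in Theorem 3 is that of the reflection principle: a covariance that has reached the boundary has at least an even chance of finishing beyond it.

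Several questions remain. We have treated independent Gaussian predictors, and in-sample prediction error rather than coefficient error. We have not shown that the set of $\delta$ with $\Lambda<\delta$ is always an interval, nor that LAR is strictly worse than $L_1$ minimization for every coefficient distribution. It would also be interesting to follow VISA through its later stages, where some covariances are held at $\pm\lambda$ while others are reduced.

## A Uniqueness for the Limiting Equations

In Appendices A to E, $C$ and $c$ denote positive constants that may change from line to line. Put $\ell=\delta/(\delta\sigma^2+Eb^2)$. At $t=0$, equations (4) and (5) give $u(0)=\theta(0)=\ell$.

First take any non-decreasing $u$ with values in $[\ell,U]$ and any bounded measurable $\theta$. Let $G=W(\ell)$, with density $\varphi_\ell$, and let $W^+=W-G$ on $[\ell,U]$. Then

$$F=mG+Q,\qquad m(t)=\int_0^t\frac{ds}{u(s)},\qquad Q(t)=\int_0^t\frac{\theta(s)b+W^+(u(s))}{u(s)}ds, \tag{10}$$

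and $Q$ is independent of $G$. Given $Q$, at most one value of $G$ makes $\max_{[0,t]}F=1$, and at most one makes $\min_{[0,t]}F=-1$. These events are therefore null for each $t$. Applying this at $t$ and at all rational times gives the following fact.

**(C)** *For each $t$, both $I_t$ and $F(t\wedge T)$ are almost surely continuous under perturbations of $t$ and uniform perturbations of the path $F$.*

For $x\ge u(t)$ define

$$D_t(x)=\min_y\big\{\delta\sigma^2y^2+E[(yb+W(x))^2I_t]-2\delta y\big\}-(1-\delta)x.$$

The increment $W(x)-W(u(t))$ is independent of $(b,W(u(t)),I_t)$. Hence the minimizer does not depend on $x$, and $D_t$ is affine with slope $\delta(1-\kappa(t))$. Equation (4) says that $\theta(t)$ is the minimizer, and (5) then says that $D_t(u(t))=0$. So (4) and (5) are equivalent to

$$\theta(t)=\frac{\delta-E[bW(U)I_t]}{\delta\sigma^2+E[b^2I_t]},\qquad D_t(U)=\delta(1-\kappa(t))(U-u(t)). \tag{11}$$

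The denominator is positive whenever (4) holds.

**Lemma 1** *For a solution on $[0,t_1]$, the function $\kappa$ is strictly increasing, and there is $c>0$ such that, with $\omega(t)=c\exp(-0.6\,\ell/t^2)$,*

$$1/u(t)-1/u(t')\ge\omega(t)(t'-t),\qquad 0<t<t'\le t_1.$$

*Proof:* Use $y=\theta(t)$ in the minimum defining $D_{t'}(u(t'))=0$. This gives

$$u(t')-u(t)\ \ge\ D_t(u(t'))\ \ge\ E\big[(\theta(t)b+W(u(t')))^2;\ t<T\le t'\big]. \tag{12}$$

Fix an interval $J=(t_-,t_+]$ and a number $c_0$, and put $g=1/m(t_+)$. Let $\mathcal E$ be the event that

$$|\theta(s)b+W^+(u(s'))-c_0|\le g/4\quad\text{whenever }0\le s\le s'\le t_+\text{ and }s'-s\le t_+-t_-.$$

This event is independent of $G$. On $\mathcal E$, the function $\Gamma=(1-Q)/m$ satisfies $|\Gamma-1/m+c_0|\le g/4$ on $J$.

Suppose that $\mathcal E$ holds and $G=\Gamma(r)$ for some $r\in J$. Then $\theta(s)b+W(u(s'))\ge g/2$ for all the pairs above. Thus $F$ is increasing on $[0,t_+]$, $T=r$, and $\Gamma'(r)=-F'(r)/m(r)\le-g^2/(2U)$. Changing variables from $G$ to $r$, we find for $t<t'$ in $J$ that

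$$P(\mathcal E,\ t<T\le t',\ G\in\Gamma(J))\ge P(\mathcal E)\frac{g^2}{2U}\int_t^{t'}\varphi_\ell\Big(\frac1{m(r)}+|c_0|+\frac g4\Big)dr. \tag{13}$$

The right side of (12) is at least $g^2/4$ times this bound.

Take first $t_-=0$, $c_0=0$ and $t_+$ small. Then $g$ is large, so $\mathcal E$ contains $\{\max|W^+|\le1\}$ and has positive probability. Since $m(r)\sim r/\ell$ as $r\to0$, the lemma holds near zero.

Next suppose $u$ is strictly increasing on $[0,t_0]$. Choose $b_0$ in the support of $b$ and put $c_0=\theta(0)b_0$. There is a continuous function $f$ on $[\ell,U]$ with $f(u(s))=c_0-\theta(s)b_0$ for $s\le t_0$, constant afterwards, and $f(\ell)=0$. If $J$ is a short enough neighborhood of $t_0$ in $(0,t_1]$, then $\mathcal E$ holds whenever $(b,W^+)$ is uniformly close to $(b_0,f)$. Hence $P(\mathcal E)>0$, and $u$ and $\kappa$ grow at least linearly on $J$.

By continuation this applies at every $t_0\le t_1$, and compactness completes the proof. ∎

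**Lemma 2** *There is at most one solution on $[0,t_1]$.*

*Proof:* Mark a second solution with tildes, and let $U$ bound both $u$ and $\tilde u$. Put

$$\Delta(t)=|u(t)-\tilde u(t)|+|\theta(t)-\tilde\theta(t)|,\qquad \Xi_t=\max_{s\le t}\big(|Q-\tilde Q|+|m-\tilde m|\big)(s).$$

Let $\zeta_t$ be the maximum of $|W^+|$ up to time $\max(u(t),\tilde u(t))$, and let $\zeta$ be its maximum up to $U$. Both $1-\kappa$ and the denominator in (11) are bounded away from zero, so

$$\Delta(t)\le C\,E\big[(1+W(U)^2)\,|I_t-\tilde I_t|\big].$$

We have $I_t=1\{\Gamma_-<G<\Gamma_+\}$, where $\Gamma_+=\min_{0<s\le t}(1-Q(s))/m(s)$ and $\Gamma_-=\max_{0<s\le t}(-1-Q(s))/m(s)$. Since $|Q|\le(C+\zeta_t)m$ on $[0,t]$,

$$\ell/t-C-\zeta_t\ \le\ \Gamma_+\ \le\ C(1/t+\zeta).$$

At the minimizing $s$ we therefore have $1/\tilde m(s)\le C/m(s)\le C(1/t+\zeta)$, and

$$\tilde\Gamma_+-\Gamma_+\le\frac{Q(s)-\tilde Q(s)+\Gamma_+(m(s)-\tilde m(s))}{\tilde m(s)}\le C(1/t+\zeta)^2\,\Xi_t.$$

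The same bounds hold with the solutions exchanged, and for $-\Gamma_-$. The indicators differ only when $G$ lies between corresponding endpoints. Integrating over $G$ gives

$$\Delta(t)\le C\,E\big[(1/t+\zeta)^4\,\varphi_\ell\big((\ell/t-C-\zeta_t)_+\big)\,\Xi_t\big].$$

When $\zeta_t\le\ell/(10t)$, the square of the density is at most $C\exp(-0.8\,\ell/t^2)$. The complementary event has probability at most $C\exp(-2\ell/t^2)$, because $u(t)$ and $\tilde u(t)$ tend to $\ell$ as $t\to0$. By the Cauchy–Schwarz inequality,

$$\Delta(t)^2\le C\,\omega(t)\,E\,\Xi_t^2. \tag{14}$$

In particular $\Delta^2/\omega$ is bounded.

It remains to bound $\Xi_t$. We have $Q-\tilde Q=b(a-\tilde a)+(Z-\tilde Z)-G(m-\tilde m)$, and $|a-\tilde a|+|m-\tilde m|\le C\int_0^t\Delta$ on $[0,t]$.

Let $R=1/u$, and let $\check W(r)=rW(1/r)$, which is again a Brownian motion. The derivative of $Z-\tilde Z$ at $s$ is $\check W(R(s))-\check W(\tilde R(s))$. Let $J_s$ be the interval between $R(s)$ and $\tilde R(s)$. Both functions decrease, so overlapping intervals have the same orientation. The covariance of the derivatives at $s$ and $s'$ is therefore the length $|J_s\cap J_{s'}|$. By Lemma 1 it vanishes when $s'-s>|J_s|/\omega(s)$. Hence

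$$\mathrm{var}\big(Z(t)-\tilde Z(t)\big)\le2\int_0^t\frac{|J_s|^2}{\omega(s)}ds.$$

The increments of $Z-\tilde Z$ are non-negatively correlated. So its covariances are at least those of a time-changed Brownian motion with the same variances. Slepian's inequality and the reflection principle then bound $E\max_{[0,t]}(Z-\tilde Z)^2$ by twice the variance at $t$.

Thus $E\,\Xi_t^2\le C\int_0^t\Delta^2/\omega$. Now (14) and Gronwall's inequality give $\Delta=0$. ∎

## B Proof of Theorem 1

We first present two lemmas about the finite problem. Treat the noise as a variable that never enters, by writing $\varepsilon=\beta_0\mathbf x_0$ with $\beta_0=\sigma\sqrt n$ and $\mathbf x_0\sim N(0,I/n)$. After $k$ inclusions, let $\mathcal A_k$ be the included set and $\mathbf e_k$ the residual. Put

$$M_k=\{0,\dots,p\}\setminus\mathcal A_k,\qquad B_k=\sum_{j\in M_k}\beta_j^2,\qquad u_k=\frac n{\|\mathbf e_k\|^2},\qquad \mathbf f_k=u_k\mathbf e_k.$$

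Set $u_{-1}=0$. Almost surely any $n$ columns are linearly independent, so the algorithm stops at some $K\le n$, where $u_K=\infty$. Write $l$ for the variable that enters at step $k+1$.

**Lemma 3** *On an enlarged probability space there are independent Brownian motions $W_0,\dots,W_p$ and random variables $\theta_k$ such that, for $k<K$,*

$$\mathbf x_j^T\mathbf f_k=\theta_k\beta_j+W_j(u_k)\quad(j\in M_k),\qquad \sum_{j\in M_k}\beta_j\,\mathbf x_j^T\mathbf f_k=n. \tag{15}$$

*They are Brownian motions for a filtration in which $M_k$ and $u_k$ are known at the stopping time $u_{k-1}$. Moreover,*

$$n^2/B_0=\chi_0u_0,\qquad (\mathbf x_l^T\mathbf f_k)^2B_k/B_{k+1}=\chi_{k+1}(u_{k+1}-u_k)\quad(k+1<K), \tag{16}$$

*where $\chi_i$, given the earlier steps, is chi-squared with $n-i$ degrees of freedom. Finally, $K=n$ or $B_K=0$.*

*Proof:* Let $\mathcal H_k$ be the span of $\mathbf Y$ and the columns in $\mathcal A_k$. Then $\mathbf f_k$ is the unique vector in $\mathcal H_k$ that is orthogonal to those columns and satisfies $\mathbf Y^T\mathbf f_k=n$. This gives the second part of (15). Also $\|\mathbf f_k\|^2=nu_k$.

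Let $\mathcal F_k$ record $\mathbf Y$, the included columns in order, and the projections of all columns on $\mathcal H_k$. Since $\mathbf e_0,\dots,\mathbf e_k\in\mathcal H_k$, it determines $l$. Let $\mathbf y_j$ be the projection of $\mathbf x_j$ on $\mathcal H_k^\perp$. We claim that, given $\mathcal F_k$, the $\mathbf y_j$ for $j\in M_k$ are independent $N(0,I/n)$ vectors in $\mathcal H_k^\perp$, conditioned on $\sum_{M_k}\beta_j\mathbf y_j=0$. For $k=0$ this follows by conditioning the rows of the design on $\mathbf Y$.

Assume the claim for $k$. Then $n\|\mathbf y_l\|^2=\chi_{k+1}B_{k+1}/B_k$. The algorithm stops exactly when $\mathbf y_l=0$, which almost surely means $k+1=n$ or $B_{k+1}=0$. Otherwise

$$\mathbf f_{k+1}=\mathbf f_k-\frac{\mathbf x_l^T\mathbf f_k}{\|\mathbf y_l\|^2}\,\mathbf y_l,$$

and taking squared norms gives the second part of (16). The first part holds with $\chi_0=n\|\mathbf Y\|^2/B_0$.

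Now condition also on $\mathbf y_l$. The constraint on the remaining vectors becomes $\sum_{M_{k+1}}\beta_j\mathbf y_j=-\beta_l\mathbf y_l$. Their components along $\mathbf y_l$ are independent of their components orthogonal to it. The orthogonal components satisfy the claim for $k+1$. The components along $\mathbf y_l$ show that the vector $\big(\mathbf x_j^T(\mathbf f_{k+1}-\mathbf f_k)\big)_{j\in M_{k+1}}$ has the law $N(0,(u_{k+1}-u_k)I)$, apart from its component in the direction $\beta_{M_{k+1}}$.

Replace that component by a fresh normal variable with variance $u_{k+1}-u_k$, and supply fresh ones for $j\notin M_{k+1}$. Use the result as the increment of $(W_j)$ over $[u_k,u_{k+1}]$, and interpolate with independent Brownian bridges. Treat $[0,u_0]$ in the same way, conditionally on $\mathbf Y$ and with $\mathbf f_{-1}=0$. After $u_{K-1}$ use fresh Brownian motions.

Each piece is a Brownian motion given the past, which includes its length. So the concatenation is a Brownian motion, and the first part of (15) holds by construction. ∎

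Define the finite analogue of $D_t$ by

$$D(M,x)=\min_y\Big\{\sum_{j\in M}(y\beta_j+W_j(x))^2-2ny\Big\}-(p-n)x.$$

By (15), the minimizer for $(M_k,u_k)$ is $\theta_k$.

**Lemma 4** *Fix $U>\ell$. With probability tending to one, $B_{k+1}\ge cn$ whenever $u_k\le U$. Furthermore,*

$$\max_{k:\,u_k\le U}|D(M_k,u_k)|=o_p(n),$$

*and $D(M_{k+1},U)\le o_p(n)$ for the $k$ with $u_k\le U<u_{k+1}$.*

*Proof:* With probability tending to one, the matrix with columns $\mathbf x_0,\dots,\mathbf x_p$ has bounded operator norm. Then $n/U\le\|\mathbf e_k\|^2\le CB_k$. Since $\beta_l$ is bounded, the first assertion follows.

Completing the square shows that removing $l$ from $M_k$ lowers $D(\cdot,u_k)$ by $(\mathbf x_l^T\mathbf f_k)^2B_k/B_{k+1}$. Also $D(M_0,0)=-n^2/B_0$.

For fixed $M$, the minimum in $D$ is the squared norm of the projection of $W_M$ orthogonal to $\beta_M$, plus an affine function of $W_M$. By Itô's formula, $D(M_i,\cdot)$ has drift $|M_i|-1-(p-n)=n-i$. Its martingale part has quadratic variation rate at most $4(n^2/B_i+\sum_jW_j^2)$. Combining these facts with (16),

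$$D(M_k,u_k)=\sum_{i=0}^k(n-i-\chi_i)(u_i-u_{i-1})+\mathcal N(u_k).$$

Here $\mathcal N$ is a local martingale, which we stop if $B_i$ falls below $cn$. Its quadratic variation on $[0,U]$ is $O_p(n)$, so its maximum there is $O_p(\sqrt n)$. A union bound gives $\max_i|n-i-\chi_i|=o_p(n)$. This proves the second assertion.

On the final, incomplete interval, the decrease at removal is at least $\chi_{k+1}(U-u_k)$, where we set $\chi_n=0$. The same calculation then gives the last assertion. ∎

We now prove the theorem.

*Limit points.* Fix $U>\ell$ and a horizon $t_1$. Let $u_n(t)$ and $\theta_n(t)$ be the values of $u_k$ and $\theta_k$ in force at time $t$. Let $\tau_n$ be the first time that $u_n>U$, or $t_1$ if that is smaller. From $\tau_n$ on, reset $u_n=U$ and $\theta_n=0$.

Define $F_{nj}$ by (3), using $(u_n,\theta_n,\beta_j,W_j)$. By (2) and (15), up to time $\tau_n$ the process $\mathbf x_j^T\mathbf v$ is $F_{nj}$ stopped at $\pm1$.

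Every subsequence has a further subsequence along which, almost surely:

- the conclusions of Lemma 4 hold with $o(n)$ in place of $o_p(n)$;
- $u_0\to\ell$ and $\max_{[0,U]}|W_0|=o(\sqrt n)$;
- the empirical law of $(\beta_j,1\{\beta_j\ne0\},W_j)$, $j\ge1$, converges to that of $(b,1\{b\neq0\},W)$, and the empirical fourth moments of $\max_{[0,U]}|W_j|$ are bounded.

Fix such an outcome. By (15) and $B_k\ge cn$, the $\theta_n$ are uniformly bounded. Using Helly's theorem and weak compactness, consider any limit point for which $\tau_n\to\bar\tau$, $u_n\to u$ pointwise, and $\theta_n\to\theta$ weakly in $L_2[0,t_1]$.

The maps $(b,W)\mapsto F$ defined by $(u_n,\theta_n)$ then converge uniformly on compact sets to the map defined by $(u,\theta)$. By (C) and the extended continuous mapping theorem, for $t<\bar\tau$ and any polynomial $\psi$ of degree at most two,

$$\frac1p\sum_{j\ge1,\ j\notin\mathcal A(t)}\psi\big(\beta_j,W_j(u_n(t))\big)\to E\big[\psi(b,W(u(t)))I_t\big].$$

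The index $j=0$ supplies the terms in $\sigma^2$. Hence (15) shows that $\theta_n(t)$ converges pointwise to a version of $\theta$ satisfying (4), and Lemma 4 gives (5). If $\bar\tau<t_1$, the last assertion of Lemma 4 gives $D_{\bar\tau}(U)\le0$ in the same way.

*Identification.* Let $\hat t$ be the smaller of $\bar\tau$ and the first time at which $\kappa=1$. By (11) and (C), the pair $(u,\theta)$ is continuous on $[0,\hat t)$. It is therefore a solution on every compact subinterval.

We have $\hat t>0$, because $\kappa(0)=0$ and $D_0(U)=\delta(U-\ell)>0$. If $\hat t=\bar\tau<t_1$ and $\kappa(\hat t)<1$, then continuity in (11) gives

$$\delta(1-\kappa(\hat t))(U-u(\hat t-))=D_{\hat t}(U)\le0.$$

Consequently

$$\hat t=t_1,\qquad\text{or}\qquad\kappa(\hat t)=1,\qquad\text{or}\qquad u(\hat t-)=U. \tag{17}$$

Let $t^*$ be the supremum of the lengths of the intervals on which a solution exists. Then $t^*\ge\hat t>0$, and by Lemma 2 the solutions fit together on $[0,t^*)$. Lemma 1 shows that $\kappa$ is strictly increasing. If $t^*<\infty$, $\kappa(t^*-)<1$ and $u(t^*-)<\infty$, then taking $t_1>t^*$ and $U>u(t^*-)$ contradicts (17).

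Given $t<t^*$, take $t_1\in(t,t^*)$ and $U>u(t_1)$. Now (17) forces $\hat t=t_1$, so every limit point equals the solution on $[0,t_1)$. This proves convergence in probability of $u_n$ and $\theta_n$. Parts 1 and 2 follow from (C).

*Parts 3 and 4.* Part 3 follows from $\mathbf e(s)^T\mathbf e(s')=\|\mathbf e(s')\|^2$ for $s\le s'$. For part 4, equation (15) with $j=0$ gives

$$\varepsilon^T\mathbf e(t)/n\to\sigma^2\theta(t)/u(t),\qquad \varepsilon^T\mathbf v(t)/n\to\sigma^2a(t). \tag{18}$$

The residual of $\beta_\lambda(s)$ is $\mathbf r=\mathbf e+\gamma(\mathbf v/t-\mathbf e)$, a sum of two orthogonal vectors. Expanding $\|\mathbf r-\varepsilon\|^2$ completes the proof. ∎

## C Proof of Equation (7) and Corollary 1

Subtracting $\theta(t)$ times (4) from (5) gives

$$E[V_tW(u(t))I_t]=\delta\theta(t)+(1-\delta)u(t). \tag{19}$$

Let $s\le s'$. Using $I_sI_{s'}=I_{s'}$, the martingale property of $W$, (4) and (19),

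$$\begin{aligned}E\big[(W(u(s))-V_sI_s)(W(u(s'))-V_{s'}I_{s'})\big]&=u(s)+\theta(s)E[bV_{s'}I_{s'}]-E[V_sW(u(s))I_s]\\&=\delta u(s)-\delta\sigma^2\theta(s)\theta(s').\end{aligned} \tag{20}$$

Divide by $u(s)u(s')$ and integrate over $[0,t]^2$. Since $F(t\wedge T)=\int_0^tV_sI_s/u(s)\,ds$, this gives (7). Similarly, (19) gives

$$E[F(t\wedge T)W(u(t))]=\delta a(t)+(1-\delta)t. \tag{21}$$

We will use an elementary monotonicity property. If two continuous paths start at zero and one lies above the other, the same is true after each is stopped at $\pm1$.

Recall $R$ and $\check W$ from Appendix A, and let $g=\check W(R(t))$. On $[0,t]$ write $F(s)=sg+F_0(s)$, where $F_0$ is independent of $g$. Given $F_0$, the value $\psi(g)=F(t\wedge T)$ rises monotonically from $-1$ to $1$, and it has slope $t$ on the interval where $T>t$. Integration by parts shows that the left side of (21) equals

$$E[g\,\psi(g)]/R(t)=E\int\varphi_{R(t)}\,d\psi\ \ge\ t\,P(T>t).$$

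This inequality is strict. Indeed, when $F_0(t/2)-F_0(t)/2>3/2$, no value of $g$ gives $T>t$, while the integral is still positive. That event has positive probability because $R$ is continuous and strictly decreasing. Substituting in (21), we obtain for every $\sigma\ge0$

$$a(t)>t(1-\kappa(t)). \tag{22}$$

Since $\kappa$ is strictly increasing, the time at which step $k$ ends tends to $t$ in probability. By (18), the $k$-step fit satisfies $\varepsilon^T\hat{\mathbf Y}/(n\sigma^2)\to1-a(t)/t$. The bound $\|\hat{\mathbf Y}\|\le2\|\mathbf Y\|$ makes this a convergence in mean. Taking expectations given $X$ and applying (22) proves the corollary. ∎

## D Proof of Theorem 2

If $\kappa^*=1$, the number of steps is $n-o_p(n)$ by Theorem 1. Suppose now that $\kappa^*<1$, and put $c_1=(1-\kappa^*)/2$.

*Few signal variables remain.* For a fixed set $A$, the residual sum of squares from regressing $\mathbf Y$ on $X_A$ is distributed as $(n\sigma^2+\sum_{j\notin A}\beta_j^2)\,\chi^2_{n-|A|}/n$. If $|A|\le(1-c_1)n$ and $\mu$ is small, then $P(\chi^2_{n-|A|}\le\mu n)\le(e\mu/c_1)^{c_1n/2}$. A union bound over $2^p$ sets gives $\mu>0$ such that, with probability tending to one,

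$$\|\mathbf e(s)\|^2\ge\mu\Big(n\sigma^2+\sum_{j\notin\mathcal A(s)}\beta_j^2\Big)\quad\text{whenever }|\mathcal A(s)|\le(1-c_1)n. \tag{23}$$

Here and below the sums are over $j\ge1$.

We claim that $u(t)\to\infty$ as $t\uparrow t^*$. For $t^*<\infty$ this is part of Theorem 1. For $t^*=\infty$, equation (7) gives $\delta q\ge(\sqrt q-1)_+^2$, so $q$ is bounded, and the claim follows from $q(t)\ge t^2/u(t)$.

Theorem 1 and (23) now give $\delta\sigma^2+E[b^2I_t]\to0$. Thus

$$\kappa^*<1\quad\text{implies}\quad\sigma=0,\quad P(b\ne0,\,T>t)\to0,\quad\text{and}\quad\Lambda=\delta\kappa^*. \tag{24}$$

*The end of the path is short.* Fix $t<t^*$, and let $S_t$ be the number of signal variables outside $\mathcal A(t)$. Let $t'>t$ be any finite time such that $|\mathcal A(s)|\le(1-c_1)n$ for all $s<t'$. For each of these $S_t$ variables, let $d_j$ be the length of time in $[t,t']$ for which it remains excluded. Put

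$$\mathcal V=\|\mathbf v(t')-\mathbf v(t)\|^2=2\int_t^{t'}(s-t)\|\mathbf e(s)\|^2ds.$$

By (23), $\mathcal V\ge\mu\sum\beta_j^2d_j^2$. On the other hand $\|\mathbf e\|^2=\sum\beta_j\mathbf x_j^T\mathbf e$, and

$$\Big|\int_t^{t+d_j}(s-t)\,\mathbf x_j^T\mathbf e(s)\,ds\Big|=\Big|\int_t^{t+d_j}\mathbf x_j^T\big(\mathbf v(t+d_j)-\mathbf v(s)\big)ds\Big|\le2d_j.$$

Hence $\mathcal V\le4\sum|\beta_j|d_j\le4(S_t\mathcal V/\mu)^{1/2}$, and so $\mathcal V\le16S_t/\mu$.

For any $\gamma>0$, the number of variables entering during $(t,t']$ is therefore at most

$$\#\{j\notin\mathcal A(t):|\mathbf x_j^T\mathbf v(t)|\ge1-\gamma\}+\frac{16\|X\|^2S_t}{\mu\gamma^2}.$$

By Theorem 1 and (10), the first term is at most $(C\gamma/m(t)+o_p(1))p$. Fix $\eta<c_1/2$. Choose $\gamma$ small, and then use (24) to choose $t$ close to $t^*$, so that the total is below $\eta n$ with probability tending to one.

Then $|\mathcal A(t')|\le(\kappa^*+2\eta)n<(1-c_1)n$ for every admissible $t'$. So $|\mathcal A|$ never exceeds $(1-c_1)n$, and the number of steps is $(\kappa^*+o_p(1))n$. At the end $\mathbf e=0$, so (23) shows that every signal variable is included. The included columns are linearly independent, and therefore LAR recovers $\beta$.

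*Conclusion.* If $\Lambda<\delta$, then $\kappa^*\le\Lambda/\delta<1$, and part 1 follows. If $\Lambda>\delta$, then $\kappa^*=1$ by (24). In that case, for some $t$ the union of $\mathcal A(t)$ and the support of $\beta$ has more than $n$ elements with probability tending to one. The final set contains $\mathcal A(t)$ and has at most $n$ elements, so it misses a signal variable. ∎

## E Proof of Theorem 3

We bound the right side of (7) separately for signal and noise variables.

Condition on a value $b\ne0$. The covariances of $Z$ are non-negative, so $F$ is a non-negative function times $Z(t)$, plus a process independent of $Z(t)$. By the monotonicity property in Appendix C, $E[Z(t)F(t\wedge T)\mid b]\ge0$. Hence

$$E\big[(Z(t)-F(t\wedge T))^2\mid b\big]\le q(t)+1.$$

Now condition on $b=0$, so that $F=Z$. Suppose that $T\le t$ and $Z(T)=1$. Then $Z'(T)\ge0$, which means $W(u(T))\ge0$. By the strong Markov property, $Z(t)-1$ is conditionally normal with non-negative mean. Any such variable $\xi$ satisfies $E\xi^2\le2E\xi_+^2$ and $P(\xi\ge0)\ge1/2$. The lower barrier is symmetric. Therefore

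$$E\big[(Z(t)-F(t\wedge T))^2\mid b=0\big]\le2E(|Z(t)|-1)_+^2,\qquad P(T\le t\mid b=0)\le2P(|Z(t)|\ge1).$$

Put $\alpha(t)=q(t)^{-1/2}$, which decreases continuously from infinity. Dividing (7) by $q(t)$ gives

$$\delta\le\nu(1+\alpha(t)^2)+2(1-\nu)E(|N|-\alpha(t))_+^2.$$

Let $\alpha^*>0$ be the minimizer in the definition of $\delta_2$. If $\delta>\delta_2(\nu)$, then $\alpha(t)$ never equals $\alpha^*$, so it stays above $\alpha^*$. It follows that

$$\Lambda\le\nu+2(1-\nu)P(|N|\ge\alpha^*).$$

The right side equals $\delta_2(\nu)$. To see this, combine the first order condition $\nu\alpha^*=2(1-\nu)E(|N|-\alpha^*)_+$ with the identity $E(|N|-\alpha)_+^2=P(|N|\ge\alpha)-\alpha E(|N|-\alpha)_+$. Part 1 now follows from Theorem 2.

For part 2, suppose that $\Lambda\le\delta$. Then $P(b\ne0,T>t)\to0$. This follows from (24) if $\kappa^*<1$, and from the definition of $\Lambda$ if $\kappa^*=1$. We have $|F(t\wedge T)|\le1$, with equality when $T\le t$. So (7) gives, with $\alpha=\alpha(t)$,

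$$\delta\ge\nu E(|N|-\alpha)^2+(1-\nu)E(|N|-\alpha)_+^2-\alpha^2P(b\ne0,\,T>t).$$

Letting $t\uparrow t^*$ shows that $\delta\ge\delta_-(\nu)$. Thus $\delta<\delta_-(\nu)$ implies $\Lambda>\delta$, and Theorem 2 applies.

Finally, $\delta_-\le\delta_1\le\delta_2$, and the choice $\alpha^2=2\log(1/\nu)$ gives the asymptotic upper bound. For the lower bound, fix $\eta\in(0,2)$. If $\alpha^2\le(2-\eta)\log(1/\nu)$, the second term in $\delta_-$ is at least $\nu^{1-\eta/2+o(1)}$. Otherwise the first term is at least $(2-\eta-o(1))\,\nu\log(1/\nu)$. ∎

## F Proof of Theorem 4

### Part 1

Write $B=E[b^2I_t]$. Equation (20) with $s=s'$ gives $\theta^2B\le\delta u$. Then (4) gives $\delta\le|\theta|B+\sqrt{Bu}\le2\sqrt{Bu}$. Hence

$$1/u\le4B/\delta^2,\qquad|\theta|/u\le2/\sqrt\delta. \tag{25}$$

Fix a small $\eta>0$, and let

$$t_L=\sup\{t<t^*:\kappa(t)\le1-\eta,\ q(t)\le x^\circ\}.$$

Below, constants $C$ may depend on $\delta$ and $\eta$ but not on $L$. For $t<t_L$, (22) and (25) give $\eta t\le a(t)\le Ct$. On $\{T>t\}$ we therefore have $tb\le(1+|Z(t)|)/\eta$.

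The density of $\log b$ on $\{b\ne0\}$ is at most $1/L$. So $E[(tb)^2;\,tb\le y]\le y^2/L$ for all $y>0$. Since $b$ and $Z$ are independent, (25) yields

$$t\,q'(t)=2t^2/u(t)\le C/L,\qquad t<t_L. \tag{26}$$

Choose $s_L<t_L$ such that $\kappa(t)$, $q(t)$ and $P(b\ne0,T>t)$ at $t=s_L$ are within $1/L$ of their limits as $t\uparrow t_L$. Define $A=q(1/b)$ if $b>1/s_L$, and $A=\infty$ otherwise. Pass to any subsequence along which $q(s_L)\to\bar x$ and the law of $A$ converges. It suffices to prove the result along such subsequences.

*The limit process.* For $s<t\le s_L$, the covariance of $Z(s)$ and $Z(t)$ is $q(s)+s\int_s^t1/u$. By (26) it lies between $q(s)$ and $q(s)+C/L$. Thus, in the clock $x=q(t)$, the Gaussian process $Z$ is tight and converges to Brownian motion.

Let $K$ be large. The drift $ab$ is non-negative, is at most $C/K$ before time $1/(Kb)$, and is at least $\eta K$ at time $K/b$. By (26), the clock advances by at most $C\log K/L$ between these two times. The probability that they straddle $s_L$ is at most $2\log K/L$.

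Let $L\to\infty$ and then $K\to\infty$. The stopped process becomes a Brownian motion that is stopped at $\tau$, or sent to $+1$ at the independent time $A$ if $A<\tau$. More precisely, $(Z(t),F(t\wedge T),I_t)$ converges in law to the corresponding triple in two cases: when $q(t)=x<\bar x$ is a continuity point of the limit law of $A$, and when $t=s_L$ and $x=\bar x$. Ties have probability zero because $\tau$ has no atoms.

Write $\bar w(x)=P(A>x)$ for the limit law. Passing to the limit in (7), and using the symmetry of $W$,

$$\delta x=E(x-\tau\wedge A)_++E[(W(A)-1)^2;\ A\le x,\ A<\tau]=\int_0^x(1-\bar w\rho)+\int_{[0,x]}h\,d(1-\bar w).$$

By right continuity this holds on all of $[0,\bar x]$. So $\bar w$ solves (9), and $\bar w=w$ there. We conclude that $w(\bar x)\ge1-\nu$ and

$$\delta\kappa(s_L)\to1-w(\bar x)\rho(\bar x),\qquad P(b\ne0,\,T>s_L)\to\big(w(\bar x)-1+\nu\big)\rho(\bar x).$$

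Since $\kappa(s_L)\le1-\eta$, we have $\bar x<x^\circ$. Hence, for large $L$, either $t_L=t^*$ or $\kappa(t_L)=1-\eta$.

*The case $\nu<\nu_\infty$.* Define $x_\nu<x^\circ$ by $w(x_\nu)=1-\nu$. Then $\bar x\le x_\nu$, so $\lim\delta\kappa(s_L)\le1-w(x_\nu)\rho(x_\nu)<\delta$. This bound does not involve $\eta$. For small $\eta$ it forces $t_L=t^*$ and $\kappa^*<1$. By (24) and Theorem 2, LAR recovers $\beta$.

*The case $\nu>\nu_\infty$.* The limit of $P(b\ne0,T>s_L)$ is at least $c_2=(\nu-\nu_\infty)\rho(x^\circ)>0$. By (24) this rules out $t_L=t^*$. Hence $\Lambda\ge\delta(1-\eta)+c_2-o(1)$, which exceeds $\delta$ for small $\eta$. Theorem 2 shows that LAR fails.

### Parts 2 and 3

Write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail. For $c\in[1,2)$ define

$$h_c(y)=1+y-cE(|W(y)|-1)_+^2,\qquad\rho_c(y)=h_c'(y)=1-2c\bar\Phi(y^{-1/2}),\qquad w_c(y)=\frac{1+(1-\delta)y}{h_c(y)},$$

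on the range where $\rho_c>0$. By (8), if $1-\nu>w_c(y)$ for some $y$, then $\delta>\delta_c(\nu)$. Moreover, $w_c$ solves (9) with $(\rho_c,h_c)$ in place of $(\rho,h)$.

Parametrize both equations by $z=1-\rho(x)=1-\rho_c(y)$, and put $g=h|\rho'|$ and $g_c=h_c|\rho_c'|$. Then

$$\frac{d}{dz}(w-w_c)=-\frac{1-z}{g_c}(w-w_c)+\big(w\,(1-z)-(1-\delta)\big)\Big(\frac1{g_c}-\frac1g\Big).$$

Both $1/g$ and $1/g_c$ are integrable at zero. Let $z^\circ=1-\rho(x^\circ)$, and note that $z^\circ\le\delta$. If $g>g_c$ on $(0,z^\circ)$, the last term is positive there. Then $w_c<w=1-\nu_\infty$ at $z^\circ$, as required.

It therefore suffices to prove that $g>g_1$ for all $z$, and that $g>g_c$ for small $z$. Put $\alpha=x^{-1/2}$ and $\alpha_c=y^{-1/2}$. We use the classical series (Feller, 1971, Section X.5)

$$\rho(x)=\frac4\pi\sum_{i\ge0}\frac{(-1)^i}{2i+1}e^{-(2i+1)^2\pi^2x/8}=1-4\sum_{i\ge0}(-1)^i\bar\Phi((2i+1)\alpha).$$

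Optional stopping of $W(x)^2-x$ gives $h=2\rho-\int_x^\infty\rho$, and also $h\ge1+x-z(2+x)\ge(1+x)(1-2z)$.

*The range $x\ge1/4$.* Here $r=e^{-\pi^2x}<0.085$. The first series, its derivative and its integral all alternate with decreasing terms. Therefore

$$\frac g{(1-z)^2}\ge\frac{\pi^2}8(1-3r)\Big(2-\frac{2r}3-\frac8{\pi^2}\Big)>1.$$

Let $\xi=\alpha_1^2$ and $d=(1-z)/(2\alpha_1\varphi(\alpha_1))$. Direct integration gives $h_1=(1+1/\xi)(1-z)+2\varphi(\alpha_1)/\alpha_1$, so

$$\frac{g_1}{(1-z)^2}=\frac{(1+\xi)d+1}{2d^2}.$$

The power series of $d$ shows that $d\ge1+\xi/3+\xi^2/15$. At this lower bound,

$$2d^2-(1+\xi)d-1=\frac{4\xi^2}{45}+\frac{\xi^3}{45}+\frac{2\xi^4}{225}\ge0,$$

and the left side increases with $d$ beyond it. Hence $g_1\le(1-z)^2<g$.

*The range $x<1/4$.* Here $\alpha>2$. Let $\Psi(\alpha)=\alpha(1+\alpha^2)\varphi(\alpha)/\bar\Phi(\alpha)$. The normal hazard rate is increasing, so $\Psi(\alpha)/\alpha^2$ increases for $\alpha\ge1$.

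The second series gives $3.98\,\bar\Phi(\alpha)<z\le4\bar\Phi(\alpha)$ and $|\rho'|\ge2\alpha^3\varphi(\alpha)(1-3e^{-4\alpha^2})$. Together with $h_c\le1+y$, these show that

$$g\ge\big(1-2z-3e^{-4\alpha^2}\big)\frac z2\Psi(\alpha),\qquad g_c\le\frac z2\Psi(\alpha_c).$$

Also $\alpha_c>1$, because $z<0.1$. Thus $g>g_c$ provided that

$$\alpha^2-\alpha_c^2>\alpha^2\big(2z+3e^{-4\alpha^2}\big). \tag{27}$$

The right side is at most $8\alpha\varphi(\alpha)+3\alpha^2e^{-4\alpha^2}$. This is below $0.87$ for $\alpha>2$, and it tends to zero with $z$.

For $c=1$ we have $\bar\Phi(\alpha_1)/\bar\Phi(\alpha)>1.99$. Since $\alpha\bar\Phi(\alpha)/\varphi(\alpha)$ is increasing, this ratio is at most $(\alpha/\alpha_1)e^{(\alpha^2-\alpha_1^2)/2}$. If $\alpha^2-\alpha_1^2\le1$, that bound would be at most $2\sqrt{e/3}<1.91$, a contradiction. So (27) holds, which proves part 2.

For $c<2$ we have $\bar\Phi(\alpha_c)/\bar\Phi(\alpha)\to2/c$ as $z\to0$, and hence $\alpha^2-\alpha_c^2\to2\log(2/c)>0$. So (27) holds for small $z$, which proves part 3. ∎
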